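# Learning Coverage Functions Everywhere Below the Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Many quantities in machine learning, such as the influence of a seed set or the audience of a set of advertisements, are coverage functions over a universe too large to list. We study the problem of learning such a function on $n$ items from polynomially many value queries, so that the hypothesis is within a small factor of the truth on every set. To our knowledge, the best known factor is the $O(\sqrt n\log n)$ obtained in 2009 for all monotone submodular functions, where it is optimal up to logarithmic terms. We show that coverage functions are polynomially easier: a deterministic polynomial-time algorithm achieves $O(n^{1/3}\log n)$. It tolerates inverse-polynomial errors in the answers, and it applies to every monotone submodular function whose pairwise overlaps diminish. We also show that the exponent $1/3$ is optimal for hypotheses of the form it outputs, and that a deterministic polylogarithmic factor would imply polynomial lower bounds for Arthur–Merlin communication.

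## 1 Introduction

**Motivation:** A coverage function maps a set of items to the total weight of the points those items cover. Examples include influence in cascade models [KKT03], facility location objectives, and bidder valuations in combinatorial auctions. Often the points are hidden and exponentially numerous, and a learner can only ask for the value of a chosen set. If the learned function is later optimized, accuracy on most sets is insufficient, because the optimum may lie among the exceptions [BRS17]. This calls for a guarantee on all $2^n$ sets.

Goemans, Harvey, Iwata and Mirrokni [GHIM09] gave such a guarantee, with factor $O(\sqrt n\log n)$, for monotone submodular functions. They also proved a nearly matching lower bound. Coverage functions might be expected to be easier, since each has a $(1+\varepsilon)$-approximation of polynomial size [BDF+12]. However, that approximation is built by sampling points of the universe, which a value oracle does not reveal. Chakrabarty and Huang [CH12] ask whether it can be found by queries. Even the following weaker question has, to our knowledge, remained open.

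**Question 1.1.** *Is there a constant $\delta>0$ such that polynomially many value queries suffice to approximate any coverage function, on every set, within a factor $O(n^{1/2-\delta})$?*

**Our Contributions:** First, we answer Question 1.1 affirmatively, with factor $O(n^{1/3}\log n)$ in deterministic polynomial time (Theorem 1). The size of the universe is unrestricted. Second, we isolate the property responsible, *diminishing overlaps* (Assumption 3.1), and prove the theorem for all monotone submodular functions that have it, even with inexact answers. Third, we obtain the same factor for minimization subject to a lower bound on cardinality (Corollary 4.1). Finally, we give two obstacles to improvement. Our type of hypothesis cannot beat the exponent $1/3$ (Theorem 2), and a deterministic polylogarithmic factor would resolve a long-standing problem in communication complexity (Theorem 3). We do not determine the optimal factor for unrestricted algorithms, or answer the $(1+\varepsilon)$ question of [CH12].

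**Related Prior Work:** The closest result is that of [GHIM09]. Svitkina and Fleischer [SF11] sharpened its lower bound to $\Omega(\sqrt{n/\log n})$ and proved the same bound for cardinality-constrained minimization. Cohavi and Dobzinski [CD17] reduced the number of queries while keeping the factor $\tilde O(\sqrt n)$. For coverage functions, [CH12] give exact recovery with $O(nm)$ queries when the universe has $m$ points, but $m$ can be exponential. Balcan and Harvey [BH11] and Feldman and Kothari [FK14] study accuracy on most sets under a distribution. Chierichetti et al. [CGK+26] study the number of bits in a sketch, as opposed to the queries needed to find it.

Our proof adapts several existing techniques. Guessing a neighborhood and finding a poorly expanding set inside it is used by Chlamtáč, Dinitz and Makarychev [CDM17] for Minimum $k$-Union. Their algorithm achieves $n^{1/4+\varepsilon}$, but it reads the set system explicitly and returns a single set. Minimizing a submodular function minus a linear term is also central to [SF11]. Repeatedly selecting an item of large degree goes back to Kleitman and Winston [KW82].

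## 2 Preliminaries

**Notation:** The items form the set $[n]$, with $n\ge2$. We write $f(i)$ for $f(\{i\})$, and set
$$r=\lceil n^{1/3}\rceil\ge 2,\qquad H_n=\sum_{k=1}^n \frac1k\ge\ln(n+1).$$
All set functions satisfy $f(\varnothing)=0$ and are monotone and submodular, hence subadditive. Running times are polynomial in $n$ and the bit length of the oracle's answers.

**Coverage functions:** Each point $u$ of a finite universe has a weight $\mu_u\ge0$ and a set $A_u\subseteq[n]$ of items that cover it. The associated coverage function is
$$f(S)=\sum_{u:\,A_u\cap S\neq\varnothing}\mu_u .$$

**Exclusion and overlaps:** For $Z\subseteq[n]$, the function $f_Z(S)=f(S\cup Z)-f(Z)$ is monotone, submodular and at most $f$. For a coverage function, it counts only the points that $Z$ leaves uncovered. We call $Z$ the *excluded set*. The *overlap* of items $i$ and $j$ is
$$W^Z_{ij}=f_Z(i)+f_Z(j)-f_Z(\{i,j\}).$$
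It can be computed with four queries, and it satisfies
$$0\le W^Z_{ij}\le\min\{f_Z(i),f_Z(j)\},\qquad f_{Z\cup\{i\}}(j)=f_Z(j)-W^Z_{ij}.\tag{1}$$

**Submodular minimization:** Given a value oracle for any submodular function, monotone or not, a minimizer can be found in deterministic polynomial time [Sch00].

## 3 Problem Formulation and Main Theorem

**Definition 3.1 (Learning everywhere).** An algorithm *learns $f$ everywhere within $\alpha$* if, after querying $f$, it outputs a function $g$ such that
$$f(T)\le g(T)\le\alpha f(T)\qquad\text{for all }T\subseteq[n].$$
Evaluating $g$ must require no further queries.

The hard instance of [GHIM09] shows why submodularity alone is insufficient.

**Example 3.1.** Take $a=\lceil\sqrt n\rceil$, $b=\lceil\log^2n\rceil$ and a random set $R$ of size $a$. Define
$$f(S)=\min\{|S|,\ |S\setminus R|+b,\ a\}.$$
With high probability, polynomially many queries do not distinguish $f$ from $\min\{|S|,a\}$. Yet the two functions take the values $b$ and $a$ at $R$. Distinct items of $R$ have overlap $0$ when nothing is excluded. Their overlap becomes $1$ once $b-1$ other items of $R$ are excluded.

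In this example, excluding items creates overlaps. Our only additional assumption forbids that.

**Assumption 3.1 (Diminishing overlaps).** For all items $i,j$ and all $Z\subseteq Z'$, we have $W^{Z'}_{ij}\le W^Z_{ij}$.

**Remark 3.1.** Every coverage function satisfies Assumption 3.1, since $W^Z_{ij}$ is the weight of the points covered by both $i$ and $j$ and by no item of $Z$. The condition says that third-order differences are non-negative. It is called second-order supermodularity in [KMZ15].

**Theorem 1.** *Let $f$ be a coverage function or, more generally, a monotone submodular function satisfying Assumption 3.1.*

1. *A deterministic polynomial-time algorithm learns $f$ everywhere within $38\lceil n^{1/3}\rceil H_n$. Its output can be evaluated in polynomial time.*
2. *A factor $O(n^{1/3}\log n)$ is achievable in deterministic polynomial time even if every answer has an arbitrary relative error of at most $1/(200n^4)$.*

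## 4 Proof of Main Theorem

We prove Part 1 here and Part 2 in Appendix C. The lemmas are proved in Appendix A.

The hypothesis stores an excluded set $Z$ and a list of sets called *blocks*. Whenever $T\subseteq C_1\cup\dots\cup C_m$, we have
$$f(T)\le f(Z)+\sum_{l=1}^m f_Z(C_l).\tag{2}$$
Our task is to find polynomially many blocks from which every $T$ has a cheap cover.

We work separately at each scale $p$ in
$$\mathcal P=\{2^kf(i): f(i)>0,\ 0\le k\le\lceil\log_2n\rceil\}.$$
Since $\max_{i\in T}f(i)\le f(T)\le n\max_{i\in T}f(i)$, every $T$ with $f(T)>0$ has a scale satisfying $f(T)\le p<2f(T)$. Such a $T$ is contained in $V_p=\{i:f(i)\le p\}$. Fix a scale $p$.

### 4.1 Choosing the excluded set

Given $Z$, write $w_i=f_Z(i)$. Define the *active* items and their normalized overlaps by
$$L=\{i\in V_p:w_i>p/n\},\qquad K(i,j)=\frac{W^Z_{ij}}{w_iw_j}\quad(i,j\in L).$$
Start with $Z=\varnothing$. While some $z\in L$ has $\sum_{j\in L}K(z,j)>r^2/p$, add it to $Z$ and recompute $w$, $L$ and $K$. Members of $Z$ are inactive, so the process stops within $n$ steps. At that point,
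$$\sum_{j\in L}K(z,j)\le \frac{r^2}p\qquad\text{for every }z\in L.\tag{3}$$

**Lemma 4.1.** *The final excluded set satisfies $f(Z)\le2rp\ln(n+1)$.*

From now on, $Z,w,L,K$ have their final values, and $h=f_Z$.

### 4.2 Constructing the blocks

Suppose a set has small value although each of its items has large value. Then its items must overlap substantially. The next lemma is the only place where we use Assumption 3.1.

**Lemma 4.2.** *Let $R\subseteq L$ have size $t\ge1$. Suppose $h(R)\le p$ and $w_j>rp/t$ for all $j\in R$. Then some $z\in R$ satisfies*
$$\sum_{j\in R}K(z,j)\ge\frac t{2p}.$$

Thus $R$ carries a substantial part of the row $K(z,\cdot)$. By (3) the row has a small total, and by (1) each entry is small. Consequently, one of the *neighborhoods*
$$B_{z,\theta}=\{j\in L:K(z,j)\ge\theta\},\qquad\theta>0,$$
has a large intersection with $R$ without being too large itself.

**Lemma 4.3.** *Under the hypotheses of Lemma 4.2, there is a neighborhood $B$ for which $s=|B\cap R|$ satisfies $s\ge1$ and $s^2\ge t|B|/(4r)$.*

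There are at most $n^2$ distinct nonempty neighborhoods, so the learner can try all of them. A neighborhood may still be expensive because of its items outside $R$. We trim it using only the number $s$.

**Lemma 4.4.** *Let $B\subseteq L$ and $s\in[n]$. Let $C(B,s)$ minimize $h(C)-\frac{2p}{s}|C|$ over $C\subseteq B$. Then $h(C(B,s))\le2p|B|/s$. Moreover, $C(B,s)$ contains at least half of every $S\subseteq B$ with $|S|=s$ and $h(S)\le p$.*

Let $\mathcal C_p$ consist of the singletons in $L$ and all the sets $C(B,s)$, for nonempty neighborhoods $B$ and $s\in[n]$. These are the blocks, and there are at most $n^3+n$ of them.

**Lemma 4.5.** *For every nonempty $R\subseteq L$ with $h(R)\le p$, some $C\in\mathcal C_p$ meets $R$ and satisfies*
$$\frac{h(C)}{|C\cap R|}\le\frac{16rp}{|R|}.$$

### 4.3 Evaluating the hypothesis

Given $T\subseteq V_p$, cover $T\cap L$ by the greedy rule for weighted set cover [Chv79]. While the uncovered part $R$ is nonempty, choose a block meeting $R$ that minimizes $h(C)/|C\cap R|$. Set
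$$g_p(T)=f(Z)+\sum_{i\in T\setminus L}w_i+\sum_{\text{chosen }C}h(C).$$
By (2), $g_p(T)\ge f(T)$.

Now suppose $f(T)\le p$. Every uncovered part $R$ has $h(R)\le f(T)\le p$, so Lemma 4.5 applies at every step. A step that reduces $|R|$ from $t$ to $t'$ costs at most
$$16rp\,\frac{t-t'}t\le16rp\,(H_t-H_{t'}),$$
where $H_0=0$. The chosen blocks therefore cost at most $16rpH_n$ in total. Each inactive item costs at most $p/n$. Together with Lemma 4.1, this gives
$$g_p(T)\le2rpH_n+p+16rpH_n\le19rpH_n.\tag{4}$$

> **Algorithm 1: EXCLUDE-AND-COVER**
>
> **Input:** A value oracle for $f$.
>
> **Output:** A function $g$.
>
> 1. Query the singletons and form $\mathcal P$.
> 2. For each $p\in\mathcal P$, construct $Z$ as in Section 4.1. Store $L$, $f(Z)$ and the values $w_i$.
> 3. For each $p\in\mathcal P$, construct $\mathcal C_p$ as in Section 4.2. Store every block $C$ with its value $f_Z(C)$.
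> 4. Return $g$, where $g(T)$ is the minimum of $\sum_{i\in T}f(i)$ and all $g_p(T)$ with $T\subseteq V_p$.

Every term in the minimum is at least $f(T)$. If $f(T)=0$, the first term is zero. Otherwise, (4) at a scale with $f(T)\le p<2f(T)$ gives $g(T)\le38rH_nf(T)$. The algorithm performs $O(n^4\log n)$ submodular minimizations and polynomially many other operations. This proves Part 1. ∎

The same blocks solve an optimization problem for which general monotone submodular functions force a factor $\Omega(\sqrt{n/\log n})$ [SF11].

**Corollary 4.1.** *Under Assumption 3.1, given an exact value oracle and $k\in[n]$, one can find in polynomial time a set $S$ with $|S|\ge k$ and $f(S)\le38rH_n\min_{|T|\ge k}f(T)$.*

## 5 Limits to Further Improvement

The proofs for this section are in Appendix B.

**Covering sketches:** A *covering sketch of size $Q$* is a list of at most $Q$ pairs $(Z,C)$. Its value at $T$ is the least right-hand side of (2) over covers of $T$ by listed pairs $(Z,C_1),\dots,(Z,C_m)$ with a common $Z$. Algorithm 1 yields such a sketch, of polynomial size and with factor $O(n^{1/3}\log n)$. No other choice of excluded sets and blocks improves the exponent.

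**Theorem 2.** *For every sufficiently large cube $n$, there is a coverage function for which every covering sketch of size $Q$ has factor $\Omega\big(n^{1/3}/\log^2(Qn)\big)$.*

**Arbitrary hypotheses:** An *Arthur–Merlin protocol* of integer cost $c$ for a two-party function is a distribution over unions of at most $2^c$ combinatorial rectangles. Each $1$-input must lie in the union with probability at least $2/3$, and each $0$-input with probability at most $1/3$. Proving superlogarithmic lower bounds for explicit functions is a long-standing problem [GPW18]. Let $\mathrm{IP}_M$ denote inner product modulo $2$ on $M$-bit strings.

**Theorem 3.** *Suppose a deterministic algorithm learns all coverage functions on $n$ items everywhere within $\alpha(n)\ge1$, using at most $Q(n)\ge1$ exact queries. Suppose $\mathrm{IP}_M$ has an Arthur–Merlin protocol of cost $c$. If $k$ is a positive integer, $n=2^{(c+1)k}$ and $e^{k/18}\ge40\alpha(n)$, then*
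$$2^M\le5120\,\alpha(n)^3Q(n)^2.$$

For constant $\alpha$ we can take $k=O(1)$, so polynomial $Q$ would give $c=\Omega(M)$. For polylogarithmic $\alpha$ we can take $k=O(\log(c+2))$, so even quasipolynomial $Q$ would give $c=M^{\Omega(1)}$.

**Limitations and Future Directions:** Neither theorem is a query lower bound for unrestricted learners. In particular, the function in Theorem 2 has a short exact description, and hypotheses that use different excluded sets for different parts of $T$ may achieve a smaller exponent. We have also not optimized the running time.

## 6 Conclusion

We showed that value queries suffice to learn any coverage function everywhere within $O(n^{1/3}\log n)$ in polynomial time. This separates coverage functions from general monotone submodular functions by a polynomial factor. The proof uses one additional property: excluding items never increases an overlap. Whether a factor $n^\varepsilon$ is achievable with polynomially many queries for every fixed $\varepsilon>0$ is left open.

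## A Proofs from Section 4

### A.1 Proof of Lemma 4.1

Put $\eta=p/n$ and consider the potential
$$\Phi(Z)=\sum_{j\in V_p}\ln\big(1+f_Z(j)/\eta\big).$$
It is non-negative, and initially at most $n\ln(n+1)$. By (1), adding $z$ replaces $w_j$ by $w_j-W^Z_{zj}$, so no term increases. Using $-\ln(1-x)\ge x$, and $w_j>\eta$ for $j\in L$, we get
$$\Phi(Z)-\Phi(Z\cup\{z\})\ge\sum_{j\in L}\frac{W^Z_{zj}}{w_j+\eta}\ge\frac{w_z}2\sum_{j\in L}K(z,j)\ge\frac{w_zr^2}{2p}.$$
The same step increases $f(Z)$ by $w_z$. Summing over all steps gives $f(Z)\le2pn\ln(n+1)/r^2$. Since $n\le r^3$, the lemma follows. ∎

### A.2 Proof of Lemma 4.2

We first derive the Bonferroni inequality for $h$. Let $S=\{i_1,\dots,i_m\}$ and $Z_l=Z\cup\{i_1,\dots,i_l\}$. By (1) and Assumption 3.1,
$$f_{Z_{l-1}}(i_l)=w_{i_l}-\sum_{a<l}W^{Z_{a-1}}_{i_ai_l}\ge w_{i_l}-\sum_{a<l}W^Z_{i_ai_l}.$$
Summing over $l$ gives
$$h(S)\ge\sum_{i\in S}w_i-\frac12\sum_{\substack{i,j\in S\\ i\ne j}}W^Z_{ij}.$$

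Now form $S\subseteq R$ by including each $j$ independently with probability $2p/(tw_j)$. This number is less than $2/r\le1$. Taking expectations,
$$p\ge h(R)\ge\mathbb E\,h(S)\ge2p-\frac{2p^2}{t^2}\sum_{i,j\in R}K(i,j).$$
Hence $\sum_{i,j\in R}K(i,j)\ge t^2/(2p)$. One of the $t$ rows contributes at least $t/(2p)$. ∎

### A.3 Proof of Lemma 4.3

Take $z$ from Lemma 4.2, and let $\theta_0=t/(rp)$. By (1), $0\le K(z,j)\le1/w_z<\theta_0$ for all $j\in L$. Lemma 4.2 and (3) therefore give
$$\int_0^{\theta_0}|B_{z,\theta}\cap R|\,d\theta\ge\frac t{2p},\qquad\int_0^{\theta_0}|B_{z,\theta}|\,d\theta\le\frac{r^2}p.$$
It follows that
$$\int_0^{\theta_0}\Big(|B_{z,\theta}\cap R|-\frac r4-\frac{t\,|B_{z,\theta}|}{4r^2}\Big)d\theta\ge\frac t{2p}-\frac t{4p}-\frac t{4p}=0.$$
So some neighborhood $B$ has $s\ge r/4+t|B|/(4r^2)$. In particular, the integer $s$ is positive. The inequality $(a+b)^2\ge4ab$ gives $s^2\ge t|B|/(4r)$. ∎

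### A.4 Proof of Lemma 4.4

Write $C=C(B,s)$ and $\lambda=2p/s$. Comparing $C$ with $\varnothing$ gives $h(C)\le\lambda|C|\le\lambda|B|$. Comparing $C$ with $C\cup S$ gives
$$\lambda|S\setminus C|\le h(C\cup S)-h(C)\le h(S)\le p.$$
Thus $|S\setminus C|\le s/2$. ∎

### A.5 Proof of Lemma 4.5

Let $t=|R|$. If some $j\in R$ has $w_j\le rp/t$, take $C=\{j\}$. Otherwise, take $B$ and $s$ from Lemma 4.3, and let $C=C(B,s)$. Applying Lemma 4.4 to $S=B\cap R$ gives
$$\frac{h(C)}{|C\cap R|}\le\frac{2p|B|/s}{s/2}=\frac{4p|B|}{s^2}\le\frac{16rp}t.\qquad∎$$

### A.6 Proof of Corollary 4.1

If at least $k$ items have value zero, return them. Otherwise, for each scale $p$, start with $S=V_p\setminus L$. While $t=k-|S|$ is positive, add a block $C\not\subseteq S$ minimizing $h(C)/\min\{|C\setminus S|,t\}$. Discard the scale if there is no such block. Return the best set found.

Let $T$ be optimal, and consider a scale with $f(T)\le p<2f(T)$. At each step, $T\setminus S$ lies in $L$ and contains a set $R$ of size $t$. Since $|C\cap R|\le\min\{|C\setminus S|,t\}$, Lemma 4.5 shows that the chosen ratio is at most $16rp/t$. The calculation leading to (4) gives $f(S)\le19rpH_n\le38rH_nf(T)$. ∎

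## B Proofs from Section 5

### B.1 Proof of Theorem 2

We use two Chernoff bounds. A binomial variable of mean $m$ is at least $b$ with probability at most $2^{-b}$ whenever $b\ge6m$. It is at most $m/2$ with probability at most $e^{-m/8}$.

Write $n=N^3$, and split the items into $N$ groups of size $N^2$. Define
$$f(S)=\#\{\text{groups that meet }S\}+|S|/N.$$
This is a coverage function, with a point of weight $1$ for each group and a point of weight $1/N$ for each item.

Fix a sketch of size $Q$, and let $\ell=\lceil\log_2(64QN)\rceil\ge6$. Form $X$ by keeping each item independently with probability $1/N$. Choose $\ell$ groups independently and uniformly, and let $T$ be the part of $X$ lying in them. Consider the following events.

1. Every group contains between $N/2$ and $6N$ items of $X$.
2. For every listed $C$ and every group $G$, we have $|C\cap G\cap X|\le\max\{6|C\cap G|/N,\ell\}$.
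3. Every listed $Z$ that meets at most $N/2$ groups misses some chosen group.

Their failure probabilities are at most $N(e^{-N/8}+2^{-6N})$, $QN2^{-\ell}$ and $Q2^{-\ell}$, respectively. For large $N$, we can fix an outcome in which all three hold. Then $0<f(T)\le7\ell$.

Consider a cover of $T$ with excluded set $Z$. If $Z$ meets more than $N/2$ groups, the cover costs more than $N/2$. Otherwise, $Z$ misses a chosen group $G$. A block $C$ with $m=|C\cap G|\ge1$ has $f_Z(C)\ge1+m/N$, and it covers at most $\ell(1+m/N)$ items of $T\cap G$. Covering $T\cap G$ therefore costs at least $N/(2\ell)$. In both cases, the ratio to $f(T)$ is at least $N/(14\ell^2)$. ∎

### B.2 Proof of Theorem 3

Write $\alpha=\alpha(n)$ and $Q=Q(n)$. Expectations over $x,y\in\{0,1\}^M$, and norms of functions of $x$, use the uniform distribution.

**The set system.** The majority of $k$ independent runs of the protocol is a union of at most $2^k2^{ck}=n$ rectangles. By Hoeffding's inequality, its error is at most $e^{-k/18}\le\varepsilon:=1/(40\alpha)$. Fix a union $\bigcup_{i\in[n]}X_i\times Y_i$, padded with empty rectangles if necessary, that errs on at most an $\varepsilon$ fraction of pairs. Let $\varepsilon_y$ be its error rate over $x$ for a given $y$.

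Define $T_y=\{i:y\in Y_i\}$ and $\varphi_S(x)=\mathbf 1[x\in\bigcup_{i\in S}X_i]$. Each $d:\{0,1\}^M\to\mathbb R_{\ge0}$ defines a coverage function $f^d(S)=\mathbb E[d\varphi_S]$. For $d\equiv1$,
$$\mathbb E_yf^1(T_y)\ge\Pr[\mathrm{IP}_M=1]-\varepsilon\ge\tfrac14-\tfrac1{40}=\tfrac9{40}.$$

Run the learner on $f^1$. Let $\mathcal H$ be the span of the functions $\varphi_S$ for the queried sets, so $\dim\mathcal H\le Q$. Put
$$m_y=\min\{f^d(T_y):d\ge0,\ \mathbb E[d\varphi]=\mathbb E\varphi\text{ for all }\varphi\in\mathcal H\}.$$
The learner returns the same hypothesis for every feasible $d$. Hence $f^1(T_y)\le\alpha m_y$, and
$$\mathbb E_ym_y\ge9\varepsilon.\tag{5}$$

**A dual certificate.** Linear programming duality, used as in [Baz09], gives $\varphi^y\in\mathcal H$ with $\varphi^y\le\varphi_{T_y}$ pointwise and $\mathbb E\varphi^y=m_y$. Since $\varphi^y\le1$ and $m_y\ge0$, we have $\|\varphi^y\|_1\le2$.

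By Auerbach's lemma, $\mathcal H$ has a basis $(b_j)$ with $\|b_j\|_1=1$ in which every coefficient of any $\varphi\in\mathcal H$ has magnitude at most $\|\varphi\|_1$. Let
$$D=20\alpha Q,\qquad G=\Big\{x:\sum_j|b_j(x)|\le D\Big\},\qquad\psi_y=\varphi^y\mathbf 1_G.$$
Markov's inequality gives $\Pr[x\notin G]\le Q/D=2\varepsilon$. Also $|\psi_y|\le2D$. Therefore
$$\psi_y\le\varphi_{T_y},\qquad\mathbb E\psi_y\ge m_y-2\varepsilon,\qquad\|\psi_y\|_2^2\le4D.$$

**Counting dimensions.** Let $\chi_y(x)=(-1)^{\mathrm{IP}_M(x,y)}$. The first inequality above gives $\mathbb E[\psi_y(1+\chi_y)]\le2\varepsilon_y$. Let $\Pi$ be the orthogonal projection onto $\{\varphi\mathbf 1_G:\varphi\in\mathcal H\}$. This space contains every $\psi_y$ and does not depend on $y$. By Cauchy–Schwarz,
$$m_y\le2\varepsilon+2\varepsilon_y+2\sqrt D\,\|\Pi\chi_y\|_2.$$
The $\chi_y$ form an orthonormal basis, so $\sum_y\|\Pi\chi_y\|_2^2\le Q$. Averaging over $y$ and using (5), we obtain $5\varepsilon\le2\sqrt{DQ/2^M}$. Substituting for $\varepsilon$ and $D$ gives $2^M\le5120\alpha^3Q^2$. ∎

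## C Learning from Inexact Answers

We prove Part 2 of Theorem 1. Each set is queried at most once, and a tilde denotes a quantity computed from the answers.

**Scales and errors.** Use the scales $2^k\tilde f(i)>0$ for $0\le k\le\lceil\log_2n\rceil+2$, and let $V_p=\{i:\tilde f(i)\le p\}$. Every $T$ with $f(T)>0$ has a scale satisfying $2f(T)\le p\le4f(T)$, and then $T\subseteq V_p$. Items of $V_p$ have true value at most $2p$. Answers on subsets of $V_p$ therefore have additive error at most $\delta=p/(100n^3)$.

With $\eta=p/n$, define
$$L=\{i\in V_p:\tilde w_i>\eta\},\qquad\tilde K(i,j)=\max\{0,\tilde W^Z_{ij}/(\tilde w_i\tilde w_j)\}.$$
The errors in $\tilde w_i$ and $\tilde W^Z_{ij}$ are at most $2\delta$ and $4\delta$. For $i,j\in L$, it follows that $w_i\ge\eta/2$, that $K(i,j)\le2/\eta$, and that $|w_iw_j/(\tilde w_i\tilde w_j)-1|\le5\delta/\eta$. Hence
$$|\tilde K(i,j)-K(i,j)|\le\frac{4\delta}{\eta^2}+\frac{10\delta}{\eta^2}\le\frac1{4np}.\tag{6}$$

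**The excluded set.** Run Section 4.1 with $\tilde K$. By (6), each selected item has true row sum at least $r^2/(2p)$. Since $w_j+\eta\le3w_j$ on $L$, each step reduces $\Phi$ by at least $w_zr^2/(6p)$. Initially $\Phi\le n\ln(2n+1)$. Thus $f(Z)\le6rp\ln(2n+1)$.

**Neighborhoods.** Define neighborhoods using $\tilde K$. Lemma 4.2 still applies to the true values. By (6), its item $z$ satisfies
$$\sum_{j\in R}\tilde K(z,j)\ge\frac t{4p},\qquad\max_{j\in L}\tilde K(z,j)\le\frac{2t}{rp},\qquad\sum_{j\in L}\tilde K(z,j)\le\frac{r^2}p.$$
Integrating as in Appendix A.3 gives a neighborhood with $s\ge r/16+t|B|/(8r^2)$. Thus $s\ge1$ and $s^2\ge t|B|/(32r)$.

**Trimming.** Let $\lambda=2p/s$ and $F(C)=h(C)-\lambda|C|$. We minimize $F$ to additive error $p/(2n)\le\lambda/4$ as follows. Its Lovász extension is convex on $[0,1]^B$, and its value at a point is an average of $F$ over the level sets of that point. The successive marginals of $F$, taken in decreasing order of the coordinates, form a subgradient [Lov83].

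These marginals lie in $[-2p,2p]$ and can be estimated within $2\delta$. Run projected gradient descent on the estimates for $m=144n^4$ steps, with step size $1/(3p\sqrt m)$. The domain has diameter at most $\sqrt n$, and the estimated gradients have norm at most $3p\sqrt n$. The standard analysis [Zin03] bounds the average regret by $3np/\sqrt m=p/(4n)$. Some level set of some iterate is therefore within $p/(4n)+2n\delta$ of the minimum. Selecting among all these level sets by estimated value loses at most another $4\delta$. The total error is at most $p/(2n)$.

For the resulting set $C$ and $S=B\cap R$, the comparisons in Appendix A.4 give
$$h(C)\le2\lambda|B|,\qquad|S\setminus C|\le s/2+1/4\le3s/4.$$
Hence $h(C)/|C\cap R|\le16p|B|/s^2\le512rp/t$. Lemma 4.5 thus holds with $512$ in place of $16$.

**Evaluation.** Add $2\delta$ to every stored value used in $g_p$. Each then exceeds its true value by an amount in $[0,4\delta]$, and $4\delta\le p/n$. So $g_p(T)\ge f(T)$ whenever $T\subseteq V_p$. When $f(T)\le p$, Section 4.3 gives $g_p(T)=O(rp\log n)$. Finally, replace $\sum_{i\in T}f(i)$ in Algorithm 1 by $2\sum_{i\in T}\tilde f(i)$. This remains an upper bound on $f(T)$, and it vanishes when $f(T)=0$. ∎
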